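# The Worst-Case Regret of Discounted Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Discounted Thompson sampling* (`Beta-DTS`) handles non-stationary bandits by multiplying the success and failure counts of every Beta posterior by a factor $\gamma=1-1/\tau$ in each round. Although it is a standard heuristic, its frequentist regret has remained open. We determine its worst-case dynamic regret up to absolute constants, jointly in the number of arms $K$, the horizon $T$, the discount factor, and the amount of non-stationarity. Under a variation budget $V\ge1$, the regret is of order
$$\min\Big\{T,\ T\sqrt{K\ln K/\min\{\tau,T\}}+V\tau\ln\tau\Big\}.$$
With $\Upsilon$ abrupt changes, gaps at least $\Delta$, and a long horizon, the best discount factor gives order $\sqrt{K\Upsilon T/\Delta}\,\ln(T/\Upsilon)$. The logarithms in both rates are therefore necessary, and discounting is strictly worse than the best known methods. When changes are well separated, the extra cost comes only from changes that leave the optimal arm *unchanged*. The analysis rests on a drift inequality for discounted likelihood ratios and needs neither variance inflation nor forced exploration.

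## I. Introduction

In a *multi-armed bandit*, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. When the expected rewards move over time, the learner competes with the best arm of each round, and old observations become misleading. The two usual remedies are a *sliding window*, which deletes old rewards, and *discounting*, which shrinks their weight geometrically.

Discounting combines easily with *Thompson sampling* (TS) [15]. It adds one multiplication to each count update and stores two numbers per arm. The resulting algorithm was studied by Raj and Kalyani [13] and appears in the tutorial of Russo et al. [14]. To our knowledge, no dynamic regret bound is known for it. Existing guarantees concern Gaussian sampling rules with a modified variance [11, 12].

The stationary analysis of TS does not carry over, for three reasons. The Beta parameters are no longer integers, so the Beta–Binomial identity is unavailable. The discounted count of an arm depends on its past rewards, so one cannot condition on the count and treat the rewards as independent. Finally, the exact posterior is only just wide enough to recover from bad luck, so one cannot afford a constant-factor loss in a deviation exponent.

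**Original Contributions.** We give matching upper and lower bounds for the unmodified algorithm. Sections II–IV present the related works, the setting, and the algorithm. The results are organized as follows.

- In Section V, we bound how often the largest Thompson sample is too low or too high. The bounds hold for arbitrary $[0,1]$-valued rewards whose means may react to the past.
- In Section VI, we derive a regret bound under a *variation budget*.
- In Section VII, we treat *abruptly changing* environments. A change costs $O(\tau\ln\tau)$ in general. For fixed gaps, a well-separated change that replaces the optimal arm costs only $O(\tau)$.
- In Section VIII, we prove matching lower bounds with Bernoulli rewards for every $\gamma\in[1/2,1)$, and obtain the rates of the optimally tuned algorithm.

All proofs are in Appendices A and B.

## II. Related Works

### A. Thompson Sampling

For stationary Bernoulli bandits, TS is asymptotically optimal [1, 10]. Agrawal and Goyal [1] also proved gap-free bounds, including the order $\sqrt{KT\ln K}$ for Gaussian priors; see [9] for later refinements. We use their inequality that charges a low sample to the posterior odds of a good arm (Lemma A.4(a)). Relating posteriors to likelihood-ratio martingales is a familiar device in sequential inference [e.g., 17]. Our addition is to show that discounting perturbs such a ratio by at most $1-\gamma$ per round, which makes the relevant sums telescope.

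### B. Non-Stationary Bandits

For $\Upsilon$ changes and fixed $K$ and gaps, Garivier and Moulines [5] proved regret $O(\sqrt{\Upsilon T}\ln T)$ for discounted UCB and $O(\sqrt{\Upsilon T\ln T})$ for sliding-window UCB. Restarting methods attain $\widetilde O(\sqrt{K\Upsilon T})$ without knowing $\Upsilon$ [2]. Under a variation budget, the minimax rate is $(KV)^{1/3}T^{2/3}$ [3, 18], and discounted UCB is within a logarithmic factor of it [18].

Sliding-window TS was introduced in [16] and analyzed for general mean sequences by Fiandri et al. [4]. As in [4], we compare a drifting arm with its least favorable mean over the recent past.

For discounted TS, Raj and Kalyani [13] give an expression for the probability of choosing a suboptimal arm, together with experiments. The discounted UCB rate is sometimes quoted for their algorithm as well [4, Section II], but [13] contains no regret bound. An earlier variant discounts only the played arm [7]. The closest results are those of Qi et al. [11, 12], who prove $\widetilde O(\sqrt{\Upsilon T})$ regret at fixed gaps for Gaussian variants. Gulati et al. [6] use a discounted Beta state as one component of a different algorithm. Zimmert and Seldin [19] observed experimentally that undiscounted TS can fail when the means shift while the optimal arm stays fixed. Theorem 8.2 quantifies an effect of this kind under discounting.

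## III. Problem Definition

Write $[\![a,a']\!]=\{a,\dots,a'\}$ and $[\![a]\!]=[\![1,a]\!]$. There are $K\ge2$ arms, and $\mathcal F_{t-1}$ denotes the history before round $t\in[\![T]\!]$. The learner plays $I_t$ and observes $X_t$.

**Assumption 3.1 (Bounded rewards).** The vector $\mu_t=(\mu_{i,t})_{i\in[\![K]\!]}\in[0,1]^K$ is $\mathcal F_{t-1}$-measurable. The reward satisfies $X_t\in[0,1]$, and its mean given $\mathcal F_{t-1}$ and the learner's randomization in round $t$ is $\mu_{I_t,t}$.

The *dynamic regret* is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{I_t,t}\Big).$$

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $f\asymp f'$ when $cf'\le f\le Cf'$.

## IV. Algorithm

**Algorithm 1** (`Beta-DTS` [13]). Input: $\gamma\in[1/2,1)$. Set $S_{i,1}=F_{i,1}=0$ for all $i$. In each round $t$:

1. Draw $\theta_{i,t}\sim\mathrm{Beta}(S_{i,t}+1,F_{i,t}+1)$ independently for all $i$.
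2. Play $I_t=\arg\max_i\theta_{i,t}$ and observe $X_t$.
3. For all $i$, set
$$S_{i,t+1}=\gamma S_{i,t}+\mathbb 1\{I_t=i\}X_t,\qquad F_{i,t+1}=\gamma F_{i,t}+\mathbb 1\{I_t=i\}(1-X_t).$$

The version that first rounds $X_t$ to a Bernoulli variable is a special case of Assumption 3.1.

We write $N_{i,t}=S_{i,t}+F_{i,t}$ for the discounted count and $\theta^*_t=\max_i\theta_{i,t}$ for the largest sample. Three time scales are used throughout:
$$\tau=\frac1{1-\gamma}\ge2,\qquad b=\min\{\lfloor\tau\rfloor,T\},\qquad H=\lceil2\tau\ln\tau\rceil .$$
They satisfy
$$\tfrac14\le\gamma^\tau\le\tfrac1e,\qquad \sum_iN_{i,t}=\tau(1-\gamma^{t-1})\le\min\{\tau,T\}\le2b. \tag{1}$$

## V. Regret Analysis for General Environments

We analyze the algorithm on short intervals, taking into account the rounds that still influence them.

**Definition 5.1 (Block and extension).** A *block* is an interval $J=[\![s,s']\!]$ of at most $b$ rounds. Its *extension* is $J^+=[\![s_0,s']\!]$, where $s_0=\max\{1,s-H\}$.

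Let $g(\varepsilon)=\ln(e+b\varepsilon^2)/\varepsilon^2$.

**Theorem 5.1 (Low and high samples).** *Let $J$ be a block and $\varepsilon>0$. Let the arm $i$ and the level $\mu$ be $\mathcal F_{s_0-1}$-measurable.*

1. *If $\mu_{i,t}\ge\mu$ for all $t\in J^+$, then $\sum_{t\in J}\mathbb P(\theta_t^*\le\mu-\varepsilon)\le Cg(\varepsilon)$.*
2. *If $\mu_{i,t}\le\mu$ for all $t\in J^+$, then $\sum_{t\in J}\mathbb P(I_t=i,\ \theta_t^*>\mu+\varepsilon)\le Cg(\varepsilon)$.*

Each part restricts one arm, from one side only. Nothing is assumed about the other arms or about the rounds before $J^+$. Combining the two parts with $\varepsilon=\Delta/2$ gives the following.

**Corollary 5.2 (Pulls in a block).** *If $\mu_{i,t}\le\mu$ and $\mu_{a,t}\ge\mu+\Delta$ for all $t\in J^+$, with $\Delta>0$, then $\sum_{t\in J}\mathbb P(I_t=i)\le Cg(\Delta)$.*

## VI. Regret Analysis for Bounded-Variation Environments

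**Definition 6.1 (Variation budget [3]).** The class $\mathcal V(V)$ consists of the environments with $\mathbb E\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty\le V$.

**Theorem 6.1 (Bounded variation).** *For every environment in $\mathcal V(V)$,*
$$R_T\le C\Big(\underbrace{T\sqrt{K\ln K/b}}_{\text{(A)}}+\underbrace{V\tau\ln\tau}_{\text{(B)}}\Big).$$

Term (A) is the cost of relearning what has been forgotten, and it decreases with $\tau$. Term (B) is the cost of outdated rewards, and it increases with $\tau$. The means may depend on the learner's past actions.

## VII. Regret Analysis for Abruptly Changing Environments

**Definition 7.1 (Breakpoints and phases).** Let the means be deterministic. A *breakpoint* is a round $t$ with $\mu_t\ne\mu_{t-1}$, and the breakpoints split $[\![T]\!]$ into *phases*. The class $\mathcal P(\Upsilon,\Delta)$ consists of the environments with at most $\Upsilon$ breakpoints in which every nonzero gap $\max_j\mu_{j,t}-\mu_{i,t}$ is at least $\Delta\in(0,1]$.

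Define
$$\psi(\Delta)=\min\bigg\{\sqrt{\frac{K\ln K}{b}},\ \frac{K\ln(e+b\Delta^2)}{b\Delta}\bigg\}.$$

**Theorem 7.1 (Abrupt changes).** *For every environment in $\mathcal P(\Upsilon,\Delta)$,*
$$R_T\le C\big(T\psi(\Delta)+\Upsilon\tau\ln\tau\big).$$

A sliding window of length $\tau$ pays $O(\tau)$ per breakpoint [5]. The next result identifies the breakpoints responsible for the additional factor $\ln\tau$.

**Theorem 7.2 (Well-separated changes).** *Consider an environment in $\mathcal P(\Upsilon,\Delta)$ in which every phase has a unique optimal arm and every phase but the last has length at least $5\tau\ln\tau$. Let $\Upsilon_0$ be the number of breakpoints at which the optimal arm stays the same. Then*
$$R_T\le C\Big(\frac{TK\ln\tau}{b\Delta}+\Upsilon\tau\ln\frac e\Delta+\Upsilon_0\,\tau\ln\tau\Big).$$

The mechanism behind the last term is as follows. The optimal arm has a count of order $\tau$, while a rival has a count of order $\ln\tau$. If both means rise, the rival's estimate can move first and overtake the outdated estimate of the optimal arm. The optimal arm then stops being played. Discounting scales its successes and failures by the same factor, so its estimate stays wrong. Only its count shrinks, and bringing that count down takes order $\tau\ln\tau$ rounds.

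## VIII. Lower Bounds and Optimal Discounting

We first show that each of the two costs is actually incurred.

**Theorem 8.1 (Cost of forgetting).** *There is an absolute constant $B_0\ge3$ with the following property. If $0<\Delta\le1/8$ and $B=b\Delta^2\ge B_0$, then on the stationary Bernoulli bandit with means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$,*
$$R_T\ge c\,T\Delta\min\{1,\ K\ln B/B\}.$$

**Theorem 8.2 (Cost of outdated rewards).** *There are absolute constants $\eta\in(0,1/8]$ and $C_1$ with the following property. Let $C_1K\ln K\le\tau\le T/C_1$ and $\Upsilon\ge1$. Some Bernoulli environment with at most $\Upsilon$ breakpoints, alternating between the means*
$$(\tfrac12,0,0,\dots,0)\qquad\text{and}\qquad(1,1-\eta,0,\dots,0),$$
*has $R_T\ge c\min\{T,\Upsilon\tau\ln\tau\}$.*

In this environment arm 1 is the unique optimal arm in every round. The two theorems lead to our main result.

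**Theorem 8.3 (Worst-case regret).** *For all $K\ge2$, $T\ge1$, $\gamma\in[1/2,1)$, $V\ge1$, integers $\Upsilon\ge0$, and $0<\Delta\le\eta$,*
$$\sup_{\mathcal V(V)}R_T\asymp\min\Big\{T,\ T\sqrt{K\ln K/b}+V\tau\ln\tau\Big\},$$
$$\sup_{\mathcal P(\Upsilon,\Delta)}R_T\asymp\min\big\{T,\ T\psi(\Delta)+\Upsilon\tau\ln\tau\big\}.$$

**Corollary 8.4 (Optimal discounting).** *If $1\le V\le T$, then*
$$\inf_\gamma\sup_{\mathcal V(V)}R_T\asymp\min\Big\{T,\ (KV)^{1/3}T^{2/3}\big(\ln K\cdot\ln(eT/V)\big)^{1/3}\Big\}.$$
*If $\Upsilon\ge1$, $0<\Delta\le\eta$, and $T/\Upsilon\ge(K/\Delta)^7$, then*
$$\inf_\gamma\sup_{\mathcal P(\Upsilon,\Delta)}R_T\asymp\sqrt{K\Upsilon T/\Delta}\;\ln(T/\Upsilon).$$

Whenever its rate is sublinear, tuned `Beta-DTS` exceeds the minimax variation-budget rate by a factor of exact order $(\ln K\ln(eT/V))^{1/3}$. For fixed $K$, $\Delta$, and $\Upsilon$, it matches the guarantee of discounted UCB. It falls behind sliding-window UCB by a factor of at least order $\sqrt{\ln T}$, whichever discount factor is used.

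## IX. Conclusions

We have determined the worst-case dynamic regret of discounted TS with Beta posteriors, under both a variation budget and abrupt changes. The algorithm needs no modification to come within logarithmic factors of the minimax variation-budget rate, but no tuning removes those factors.

Our constants are absolute and have not been optimized. In particular, the gap $\eta$ in the lower bound is small. The optimal tuning also requires knowledge of $V$, or of $\Upsilon$ and $\Delta$. Sharp leading constants and data-dependent discount factors are natural next questions.

## Appendix A. Additional Lemmas

For real $S,F\ge0$, let $\theta\sim\mathrm{Beta}(S+1,F+1)$ and $N=S+F$. Let $m=S/N$, with $m=1/2$ if $N=0$. With the convention $0^0=1$, define
$$L(x)=x^S(1-x)^F,\qquad Z(x,z)=\frac{L(x)}{L(z)},\qquad O(y)=\frac{\mathbb P(\theta\le y)}{\mathbb P(\theta>y)}.$$
The density of $\theta$ is proportional to $L$, which is log-concave with mode $m$. Moreover, $Z(m,y)=e^{N\,\mathrm{kl}(m,y)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. We use the standard bounds
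$$2(y-m)^2\le\mathrm{kl}(m,y)\le\frac{(y-m)^2}{y(1-y)}. \tag{2}$$
Subscripts $i,t$ refer to the posterior of arm $i$ in round $t$. We set $\pi_{i,t}=\mathbb P(I_t=i\mid\mathcal F_{t-1})$.

**Lemma A.1 (Discounted likelihood ratios).** *Fix an arm $i$, points $x,z\in(0,1)$, a number $\kappa>0$, and an interval $J$ of any length starting at round $s$. Suppose that*
$$(z-x)(\mu_{i,t}-z)\ge\kappa\, z(1-z)\qquad\text{for all }t\in J.$$
*Write $Z_t=Z_{i,t}(x,z)$ and $\pi_t=\pi_{i,t}$. Then:*

*(a) $\mathbb EZ_t\le(\mathbb EZ_s)^{\gamma^{t-s}}$ for all $t\in J$.*

*(b) $\sum_{t\in J}\mathbb E[\pi_tZ_t]\le(\mathbb EZ_s+|J|/\tau)/\kappa$.*

*(c) For every $B\ge1$,*
$$\sum_{t\in J}\mathbb E\min\{\pi_t,Z_t\}\le\frac{|J|}B+\frac2\kappa\Big(\mathbb E\ln(1+BZ_s)+\frac{|J|}\tau\ln(1+B)\Big).$$

*The statements also hold conditionally on $\mathcal F_{u}$, for any $u<s$.*

*Proof.* We have $Z_{t+1}=Z_t^\gamma Y_t$, where $Y_t=1$ if $I_t\ne i$. If $I_t=i$, the weighted AM–GM inequality gives
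$$Y_t=\Big(\frac xz\Big)^{X_t}\Big(\frac{1-x}{1-z}\Big)^{1-X_t}\le X_t\frac xz+(1-X_t)\frac{1-x}{1-z}=1-\frac{(z-x)(X_t-z)}{z(1-z)}.$$
Hence $0\le\mathbb E[Y_t\mid\mathcal F_{t-1}]\le1-\kappa\pi_t$.

(a) By Jensen's inequality, $\mathbb EZ_{t+1}\le\mathbb EZ_t^\gamma\le(\mathbb EZ_t)^\gamma$.

(b) Since $Z_t^\gamma\le\gamma Z_t+1-\gamma\le Z_t+1/\tau$,
$$\mathbb E[Z_{t+1}\mid\mathcal F_{t-1}]\le Z_t-\kappa\pi_tZ_t+1/\tau.$$
Take expectations and sum over $J$.

(c) Let $\Phi_t=\ln(1+BZ_t)$ and $W=BZ_t^\gamma$. By Jensen's inequality,
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\le\ln(1+W-\kappa\pi_tW)\le\ln(1+W)-\kappa\pi_t\frac W{1+W}.$$
Convexity of $v\mapsto\ln(1+Be^v)$ gives $\ln(1+W)\le\gamma\Phi_t+(1-\gamma)\ln(1+B)$. If $BZ_t>1$, then $W=B^{1-\gamma}(BZ_t)^\gamma>1$. Therefore
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\le\Phi_t+\frac{\ln(1+B)}\tau-\frac\kappa2\pi_t\mathbb 1\{BZ_t>1\}.$$
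Sum over $J$ and use $\min\{\pi_t,Z_t\}\le1/B+\pi_t\mathbb 1\{BZ_t>1\}$. ∎

**Lemma A.2 (Beta tails).**

*(a) Let $L(z)>0$. If $x>z$, then $\mathbb P(\theta>x)\le Z(x,z)\mathbb P(\theta>z)$. If $x<z$, then $\mathbb P(\theta\le x)\le Z(x,z)\mathbb P(\theta\le z)$.*

*(b) Let $y\in(0,1)$. If $y\le m$, then $\mathbb P(\theta>y)\ge(1-y)/2$. If $y>m$, then $\mathbb P(\theta>y)\ge\frac{1-y}{42}Z(m,y)^{-6/5}$.*

*Proof.* (a) Extend $L$ by zero outside $[0,1]$. For $x>z$ and $u\ge0$, log-concavity gives $L(x+u)L(z)\le L(x)L(z+u)$. Integrate over $u$. The other case is symmetric.

(b) We first show that $q:=\mathbb P(\theta>m)\ge(1-m)/2$. This is trivial for $m\in\{0,1\}$. Otherwise, we use $\partial_v\mathrm{kl}(m,v)=(v-m)/(v(1-v))$. For $0\le d<m$,
$$\mathrm{kl}\big(m,m+(1-m)d\big)=\int_0^d\frac{(1-m)u\,du}{(m+(1-m)u)(1-u)}\le\int_0^d\frac{u\,du}{m-u}\le\mathrm{kl}(m,m-d).$$
Thus $L(m+(1-m)d)\ge L(m-d)$. Integrating over $d$ gives $q\ge(1-m)(1-q)$, and the claim follows.

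Let $y\le m$. Since $L$ is non-decreasing on $[0,m]$,
$$\mathbb P(\theta>y)\ge q+(1-q)(m-y).$$
The right side is non-decreasing in $q$, and at $q=(1-m)/2$ it is at least $(1-y)/2$.

Let $y>m$. Put $d=y-m$, $h=\min\{d,1-y\}/20$, and $\lambda=1+h/d\le21/20$. For $u\le d$ we have $1-m-\lambda u\ge\frac{19}{20}(1-m-u)$. Hence
$$\mathrm{kl}(m,y+h)=\int_0^d\frac{\lambda^2u\,du}{(m+\lambda u)(1-m-\lambda u)}\le\frac65\,\mathrm{kl}(m,y).$$
With $r=Z(m,y)\ge1$, this gives $\int_y^1L\ge hL(m)r^{-6/5}$. Also $\int_m^yL\le dL(m)$ and $d/h\le20(1-m)/(1-y)$. Therefore
$$\frac{1-m}2\le q\le\Big(1+\frac dhr^{6/5}\Big)\mathbb P(\theta>y)\le21\,\frac{1-m}{1-y}\,r^{6/5}\,\mathbb P(\theta>y).\qquad∎$$

**Lemma A.3 (Posterior odds).** *Let $y,\delta,d>0$ with $y+2\delta<1$. Put $x_j=y-d(5/4)^j$ for $j\ge0$. Then*
$$O(y)\le\frac2\delta\sum_{k=1}^2\int_{\max\{x_0,0\}}^yZ(x,y+k\delta)\,dx+\frac{120}{1-y}\sum_{j:\,x_j>0}Z(x_j,y)^{3/2}.$$

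*Proof.* Suppose first that $x_0\le0$, or that $L(v)\ge2L(x_0)$ for some $v\in(x_0,y]$. Then $\int_0^yL\le2\int_{\max\{x_0,0\}}^yL$, by Lemma A.2(a) in the second case. Log-concavity gives $\int_y^1L\ge\delta\min_{k=1,2}L(y+k\delta)$. So the first term bounds $O(y)$.

Otherwise, $x_0>0$ and $L<2L(x_0)$ on $(x_0,y]$. In particular, $2Z(x_0,y)>1$. We apply Lemma A.2(b) in three cases.

- If $m\ge y$, then $(1-y)O(y)\le2\le2(2Z(x_0,y))^{3/2}$.
- If $x_0<m<y$, then $Z(m,y)\le2Z(x_0,y)$, so $(1-y)O(y)\le42(2Z(x_0,y))^{3/2}$.
- If $m\le x_0$, take the largest $j$ with $x_j\ge m$ and $x_j>0$. Then $x_{j+1}\le m$, so $y-x_j\ge\frac45(y-m)$. Concavity of $\ln L$ gives $Z(x_j,y)\ge Z(m,y)^{4/5}$. Hence $(1-y)O(y)\le42Z(x_j,y)^{3/2}$.

Since $42\cdot2^{3/2}<120$, the second term bounds $O(y)$ in each case. ∎

**Lemma A.4 (Low samples).**

*(a) ([1]) For every arm $i$ and $y\in(0,1)$, $\ \mathbb P(\theta_t^*\le y\mid\mathcal F_{t-1})\le\pi_{i,t}O_{i,t}(y)$.*

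*(b) Let $y,\delta>0$, and let $h\ge0$ and $U\ge1$ be $\mathcal F_{s-1}$-measurable integers. If $\mu_{i,t}\ge y+3\delta$ for $s\le t<s+h+U$, then*
$$\sum_{t=s+h}^{s+h+U-1}\mathbb P(\theta^*_t\le y\mid\mathcal F_{s-1})\le\delta^{-3}\Big(\delta^{-N_{i,s}\gamma^h}+\frac U\tau\Big).$$

*Proof.* (a) Given $\mathcal F_{t-1}$, let $p$ be the probability that $\theta_{i,t}>y$. Let $u$ be the probability that all other samples are at most $y$. The left side equals $(1-p)u$, and $\pi_{i,t}\ge pu$.

(b) Directly from the definition,
$$Z(x,z)\le\delta^{-N}\qquad\text{whenever }x<z\le1-\delta. \tag{3}$$
Apply part (a) and Lemma A.3 with $d=1$, so that the sum over $j$ is empty. Every pair $(x,y+k\delta)$ with $0<x\le y$ satisfies the hypothesis of Lemma A.1 with $\kappa=4\delta^2$. By (3) and Lemma A.1(a), its ratio at round $s+h$ has conditional mean at most $\delta^{-N_{i,s}\gamma^h}$. Apply Lemma A.1(b) and integrate over $x$. ∎

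## Appendix B. Proofs

### Proof of Theorem 5.1

We condition on $\mathcal F_{s_0-1}$ and drop the index $i$. If $b\varepsilon^2<1$, both sums are at most $b\le g(\varepsilon)$. Assume $b\varepsilon^2\ge1$.

*Part 1.* Let $y=\mu-\varepsilon$, which we may assume positive. Let $\delta=\varepsilon/3\ge1/(3\sqrt\tau)$. For $0<x<z\le y+2\delta$, Lemma A.1 applies on $J^+$ with
$$\kappa(x,z)=\frac{(z-x)(\mu-z)}{z(1-z)}.$$

We claim that $\mathbb EZ_t(x,z)\le e$ for $t\in J$. If $s_0=1$, this follows from $Z_1=1$ and Lemma A.1(a). Otherwise $\gamma^{t-s_0}\le\gamma^H\le\tau^{-2}$. Then (1), (3), and Lemma A.1(a) give
$$\mathbb EZ_t(x,z)\le\delta^{-1/\tau}\le(3\sqrt\tau)^{1/\tau}\le e.$$
Lemma A.1(b) now yields
$$\sum_{t\in J}\mathbb E[\pi_tZ_t(x,z)]\le4/\kappa(x,z). \tag{4}$$

By Lemma A.4(a), it suffices to bound $\sum_{t\in J}\mathbb E\min\{1,\pi_tO_t(y)\}$. We use Lemma A.3 with $d=\varepsilon^2\sqrt b$ and treat its two terms separately.

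For the integral term, $\kappa(x,y+k\delta)\ge4\delta(\delta+y-x)$. By (4), its contribution is at most
$$\frac4\delta\int_0^d\frac{du}{\delta(\delta+u)}=\frac{36}{\varepsilon^2}\ln\big(1+3\varepsilon\sqrt b\big)\le Cg(\varepsilon).$$

For the $j$-th term of the sum, put $d_j=d(5/4)^j$ and $Z_t=Z_t(x_j,y)$. Here $\kappa(x_j,y)\ge d_j\varepsilon/(1-y)$. For any $B>0$, separating the cases $Z_t\ge B$ and $Z_t<B$ gives
$$\min\Big\{1,\frac{120\,\pi_tZ_t^{3/2}}{1-y}\Big\}\le\frac{Z_t}B+\frac{120\sqrt B\,\pi_tZ_t}{1-y}.$$
By (4), the expected sum over $J$ is at most $eb/B+480\sqrt B/(d_j\varepsilon)$. With $B=(bd_j\varepsilon)^{2/3}$, this is at most
$$483\,b\,(bd_j\varepsilon)^{-2/3}=483\,\varepsilon^{-2}(4/5)^{2j/3}.$$
The sum over $j$ is at most $C/\varepsilon^2$.

*Part 2.* Let $x=\mu+\varepsilon$, which we may assume is below 1, and let $z=\mu+\varepsilon/2$. Lemma A.1 applies on $J^+$ with $\kappa=\varepsilon^2$. By Lemma A.2(a),
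$$\mathbb P(I_t=i,\ \theta^*_t>x\mid\mathcal F_{t-1})\le\min\{\pi_t,Z_t(x,z)\}. \tag{5}$$
We have $Z_1=1$ and $Z_{s_0}\le(x/z)^\tau\le2^\tau$, so Lemma A.1(a) gives $\mathbb EZ_s\le2$ as above. Lemma A.1(c) with $B=b\varepsilon^2$ bounds the sum by
$$\varepsilon^{-2}\big(1+2\ln(1+2B)+2\ln(1+B)\big)\le Cg(\varepsilon).\qquad∎$$

### Proof of Theorem 6.1

Partition $[\![T]\!]$ into at most $2T/b$ blocks, all but the last of length $b$. Fix a block $J$. Put $\nu=\mu_{s_0}$, let $a$ maximize $\nu_a$, and let $D_J=\max_{t\in J^+}\|\mu_t-\nu\|_\infty$. The regret of a round $t\in J$ is at most
$$2D_J+(\nu_a-\theta_t^*)^++(\theta_t^*-\nu_{I_t})^+.$$

Fix $\varepsilon>0$, and let $\sigma$ be the first round $t\ge s_0$ with $\|\mu_t-\nu\|_\infty>\varepsilon$. Consider the environment that agrees with the given one before $\sigma$ and has Bernoulli rewards with means $\nu$ from $\sigma$ on. It satisfies Assumption 3.1, and its means stay within $\varepsilon$ of $\nu$ on $J^+$. The two runs can be coupled to coincide throughout $J$ on the event $\{D_J\le\varepsilon\}$. Theorem 5.1 therefore gives
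$$\sum_{t\in J}\Big(\mathbb P(\nu_a-\theta^*_t>2\varepsilon)+\mathbb P(\theta^*_t-\nu_{I_t}>2\varepsilon)\Big)\le\min\{2b,CKg(\varepsilon)\}+2b\,\mathbb P(D_J>\varepsilon).$$

Let $v=\sqrt{K\ln K}$. Integration by parts gives
$$\int_{v/\sqrt b}^\infty g(\varepsilon)\,d\varepsilon\le\sqrt b\,\frac{\ln(e+v^2)+2}{v}.$$
Integrating the previous bound over $\varepsilon$, split at $v/\sqrt b$, shows that the expected regret of $J$ is at most
$$C\sqrt{bK\ln K}+6b\,\mathbb ED_J.$$
Each increment $\|\mu_t-\mu_{t-1}\|_\infty$ belongs to at most $H/b+2$ extensions. Hence $\sum_Jb\,\mathbb ED_J\le(H+2b)V\le CV\tau\ln\tau$. ∎

### Proof of Theorem 7.1

Since $\mathcal P(\Upsilon,\Delta)\subseteq\mathcal V(\Upsilon)$, Theorem 6.1 gives the bound with the first entry of $\psi$.

For the second entry, use the same partition. The blocks on whose extension the means are not constant cover at most $\Upsilon(H+2b)$ rounds. In every other block, Corollary 5.2 shows that an arm with gap $\Delta_i\ge\Delta$ contributes at most $C\Delta_ig(\Delta_i)$. This is at most $C\Delta g(\Delta)$, because $v\mapsto\ln(e+v^2)/v$ is decreasing. Sum over the $K$ arms and at most $2T/b$ blocks. ∎

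### Counts at the End of a Phase

**Lemma B.1.** *Let $\tau\le T$. Suppose that the means are deterministic and constant on $[\![s-\Lambda,s-1]\!]$, where $\Lambda=s-1$ or $\Lambda\ge5\tau\ln\tau$. If arm $i$ has gap $\Delta_i>0$ there, then $\mathbb EN_{i,s}\le C\ln\tau/\Delta_i^2$.*

*Proof.* Let $H'=\lceil\tau\ln\tau\rceil$. Rounds before $s-H'$ have total weight at most $\tau\gamma^{H'}\le1$ in $N_{i,s}$. Split the remaining rounds, starting from the right, into blocks of length $b$ (the last possibly shorter), numbered $k=0,1,\dots$

Since $H+H'\le5\tau\ln\tau$, the means are constant on all their extensions. By Corollary 5.2, block $k$ contains at most $C\ln\tau/\Delta_i^2$ pulls of arm $i$ in expectation. Each has weight at most $\gamma^{kb}\le e^{-k/2}$. Sum over $k$. ∎

### Proof of Theorem 7.2

If there is no breakpoint, the claim follows from Theorem 7.1. Otherwise $\tau\le T$, and there are at most $T/\tau$ breakpoints.

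For each phase other than the first, call its first $H$ rounds (or the whole phase, if shorter) its *transient*. The remaining rounds split into at most $3T/b$ blocks with constant means on their extensions. By Corollary 5.2, they contribute at most $CTK\ln\tau/(b\Delta)$.

Every transient costs at most $H$. This accounts for the $\Upsilon_0$ breakpoints. It also proves the theorem when $\Delta<\tau^{-1/8}$, since then $H\le C\tau\ln(e/\Delta)$.

Assume $\Delta\ge\tau^{-1/8}$. Consider a transient $J$ starting at a breakpoint $s$ that makes a new arm $a$ optimal. Denote the new means and gaps by $\mu_i$ and $\Delta_i$. Put $y=\mu_a-\Delta/2$ and $\delta=\Delta/6$.

*Rounds with $\theta^*_t\le y$.* Let
$$h=\Big\lceil\tau\ln\Big(1+\frac{4N_{a,s}\ln(1/\delta)}{\ln\tau}\Big)\Big\rceil,$$
so that $\delta^{-N_{a,s}\gamma^h}\le\tau^{1/4}$. By Lemma A.4(b), the expected number of these rounds in $J$ is at most
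$$\mathbb Eh+\delta^{-3}(\tau^{1/4}+H/\tau)\le\mathbb Eh+C\tau^{5/8}.$$
Arm $a$ was suboptimal in the previous phase, so Lemma B.1 gives $\mathbb EN_{a,s}\le C\ln\tau/\Delta^2$. By Jensen's inequality, $\mathbb Eh\le C\tau\ln(e/\Delta)$.

*Rounds with $I_t=i\ne a$ and $\theta^*_t>y$.* Put $\varepsilon=\Delta_i/2$, $x=\mu_i+\varepsilon\le y$, and $z=\mu_i+\varepsilon/2$. Lemma A.1 applies on $J$ with $\kappa=\varepsilon^2/(4z)$. Moreover,
$$\ln\big(1+\tau Z_{i,s}(x,z)\big)\le\ln(1+\tau)+N_{i,s}\ln\frac xz\le\ln(1+\tau)+\frac{N_{i,s}\,\varepsilon}{2z}.$$
By (5) and Lemma A.1(c) with $B=\tau$, the expected number of these rounds is at most
$$C\Big(1+\frac{|J|}\tau\Big)\frac{\ln\tau}{\varepsilon^2}+\frac{4\,\mathbb EN_{i,s}}\varepsilon.$$
Multiply by $\Delta_i=2\varepsilon$, sum over $i$, and use (1). The resulting regret is at most $C(1+|J|/\tau)K\ln\tau/\Delta+8\tau$.

The sum of $1+|J|/\tau$ over all transients is at most $2T/\tau$, which completes the proof. ∎

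### Proof of Theorem 8.1

Let $x=\frac12+\Delta$ and $n_0=\ln B/(200\Delta^2)$. For large $B_0$ we have $n_0\ge1$. It suffices to show that the expected number of suboptimal pulls exceeds $\frac T{100}\min\{1,Kn_0/b\}$. Suppose that it does not.

Draw $(i,t)$ uniformly from $[\![2,K]\!]\times[\![T]\!]$, independently of the run. Write $N=N_{i,t}$ and $M=(\frac12-\Delta)N-S_{i,t}$. We show that each of the following events fails with probability at most $0.04$.

*Event $E_1$: $N\le n_0$.* Each pull of an arm adds at most $2b$ to the sum of its counts over all rounds. Hence $\mathbb EN\le\frac{2K}{100(K-1)}n_0\le0.04\,n_0$, and Markov's inequality applies.

*Event $E_2$: $\mathbb P(\theta^*_t\le x\mid\mathcal F_{t-1})\ge\frac12$.* If $\theta_t^*>x$, then either $I_t\neq1$ or arm 1 is played with a sample above $x$. By Theorem 5.1(2),
$$\mathbb P(\theta^*_t>x)\le0.01+C\ln(e+B)/B\le0.02$$
for large $B_0$. Markov's inequality applies again.

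*Event $E_3$: if $1\le N\le n_0$, then $(M^+)^2\le eN\big(2+\ln(1+\ln(n_0/N))\big)$.* We use peeling, as in [5]. Fix $(i,t)$. The weight of each reward in $M$ lies in $[0,1]$ and is determined before that reward is drawn. Hoeffding's lemma [8] thus gives $\mathbb Ee^{\lambda M-\lambda^2N/8}\le1$ for every $\lambda$. It follows that
$$\mathbb P(N\le n,\ M\ge\sqrt{nv})\le e^{-2v}\qquad(n,v>0).$$
If $E_3$ fails, then $N\in(n_j/e,n_j]$ for some $j\ge1$, where $n_j=n_0e^{1-j}$, and $M\ge\sqrt{n_j(2+\ln j)}$. The total probability is at most $\sum_je^{-4}j^{-2}<0.04$.

Now work on $E_1\cap E_2\cap E_3$, and let $q=\mathbb P(\theta_{i,t}>x\mid\mathcal F_{t-1})$. If $N<1$ or $m_{i,t}\ge x$, then Lemma A.2(b) and (2) give $q\ge c$. Otherwise $0<x-m_{i,t}=2\Delta+M/N$. Since $x\le5/8$, (2) gives
$$\tfrac65N\,\mathrm{kl}(m_{i,t},x)\le48N\Delta^2+12\frac{(M^+)^2}N\le\frac{\ln B}4+66+33\ln\Big(1+\ln\frac{n_0}N\Big).$$
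We also have $(1+v)^{33}\le Ce^{v/2}$ for $v\ge0$. So in all cases
$$q\ge cB^{-1/4}\sqrt{(N+1)/n_0}.$$
On $E_2$ we have $\pi_{i,t}\ge q/2$. Therefore
$$\mathbb E\,\frac{\mathbb 1\{I_t=i,\ N\le n_0\}}{\sqrt{N+1}}\ge\frac{cB^{-1/4}}{\sqrt{n_0}}. \tag{6}$$

On the other hand, (1) shows that the count of an arm is at least $(k-1)/4$ at its $k$-th pull within a block. For a fixed arm, the sum over a block of the quantity inside the expectation in (6) is thus at most
$$\sum_{k\le5n_0}2/\sqrt k\le9\sqrt{n_0}.$$
So the left side of (6) is at most $18\sqrt{n_0}/b$. This gives $cB^{-1/4}\le18n_0/b\le\ln B/B$, which is false when $B_0$ is large enough. ∎

### Proof of Theorem 8.2

Let
$$\Lambda=\min\{\lceil5\tau\ln\tau\rceil,\lfloor T/2\rfloor\},\qquad n=\min\{\lceil\Upsilon/2\rceil,\lfloor T/(2\Lambda)\rfloor\}.$$
The environment consists of $n$ cycles. Each has $\Lambda$ *low* rounds with means $(\frac12,0,\dots,0)$, followed by $\Lambda$ *high* rounds with means $(1,1-\eta,0,\dots,0)$. The last high phase is extended to round $T$.

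There are $2n-1\le\Upsilon$ breakpoints, and $n\Lambda\ge c\min\{T,\Upsilon\tau\ln\tau\}$. It suffices to show that each cycle costs $c\Lambda$. The constant $C_1$ is chosen last. Enlarging it makes $\tau$, $\Lambda/\tau$, and $\tau/(K\ln\tau)$ as large as needed.

*Step 1: the state at the start $s$ of a high phase.* If $\Lambda<5\tau\ln\tau$, then $n=1$ and $\Lambda=s-1$. So Lemma B.1 always applies, and $\mathbb EN_{i,s}\le C_2\ln\tau$ for $i\ge2$. The absolute constant $C_2$ does not depend on $\eta$. In the low phase, a pull of arm 1 fails with probability $1/2$. Hence
$$\mathbb EF_{1,s}\ge\tfrac12\big(\tau(1-\gamma^\Lambda)-KC_2\ln\tau\big)\ge0.3\,\tau.$$
Since $F_{1,s}\le\tau$, we have $\mathbb P(F_{1,s}\ge\tau/10)\ge0.2$. By Markov's inequality, the event
$$\mathcal A=\{F_{1,s}\ge\tau/10,\ \ N_{2,s}\le10\,C_2\ln\tau\}$$
has probability at least $0.1$. From now on we condition on a history in $\mathcal A$.

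*Step 2: arm 2 keeps the largest sample high.* Fix an absolute integer $k\ge1$ so large that $\eta:=4^{-k}/320$ satisfies $10\,C_2e^{-k}\ln(1/\eta)\le1/4$. Put
$$y=1-4\eta,\quad h=\lceil k\tau\rceil,\quad U=\lfloor\Lambda/20\rfloor,\quad J=[\![s+h,\,s+h+U-1]\!].$$
For large $C_1$, the interval $J$ lies in the high phase and $U\le\frac13\tau\ln\tau$. By (1),
$$160\,\eta\le\gamma^h\le e^{-k},\qquad\gamma^U\ge\tau^{-1/2}.$$
Apply Lemma A.4(b) to arm 2 with $\delta=\eta$. The expected number of rounds in $J$ with $\theta_t^*\le y$ is at most $\eta^{-3}(\tau^{1/4}+\ln\tau)$.

*Step 3: the samples of arm 1 stay low.* Let $t=s+h+u\in J$, and suppose that arm 1 has been pulled at most $\sqrt\tau$ times in $J$ before round $t$. Then
$$F_{1,t}\ge16\eta\,\tau\gamma^u\ge16\eta\sqrt\tau,\qquad N_{1,t}\le\tau\gamma^u+\sqrt\tau\le2\tau\gamma^u.$$
So $m_{1,t}\le1-8\eta$. Lemma A.2(a) and (2) give
$$\mathbb P(\theta_{1,t}>y\mid\mathcal F_{t-1})\le e^{-2N_{1,t}(4\eta)^2}\le e^{-512\eta^3\sqrt\tau}.$$

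*Step 4: conclusion.* Suppose that arm 1 is pulled more than $\sqrt\tau$ times in $J$, and consider its first $\lfloor\sqrt\tau\rfloor+1$ pulls there. Either all of them have $\theta_t^*\le y$, or one of them has $\theta_{1,t}>y$. By Steps 2 and 3, this has probability at most
$$\frac{\tau^{1/4}+\ln\tau}{\eta^3\sqrt\tau}+Ue^{-512\eta^3\sqrt\tau}\le\frac12$$
for large $C_1$. Every round of $J$ in which arm 1 is not played costs at least $\eta$. The cycle therefore has expected regret at least $\frac1{20}\eta(U-\sqrt\tau)\ge c\Lambda$. ∎

### Proof of Theorem 8.3

The upper bounds are Theorems 6.1 and 7.1, together with $R_T\le T$. For the lower bounds, let $C_3\ge\max\{C_1,64B_0\}$ be a sufficiently large absolute constant.

**Case $b\le C_3K\ln K$.** Use the instance of Theorem 8.1 with gap $1/8$, which belongs to both classes.

If $b\ge64B_0$, then $B=b/64\in[B_0,C_3K\ln K]$. Since $\ln B/B$ is decreasing, $K\ln B/B\ge1/C_3$. So $R_T\ge cT$.

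If $b<64B_0$, all counts are at most $128B_0$ by (1). Lemma A.2(b), applied to $\theta_{2,t}$ and to $1-\theta_{1,t}$, gives $\mathbb P(\theta_{2,t}>\frac12>\theta_{1,t})\ge c$. Again $R_T\ge cT$.

**Case $b>C_3K\ln K$.** It suffices to obtain each of the two terms from a separate environment.

*The cost of forgetting.* Apply Theorem 8.1 with the gap
$$\Delta'=\max\big\{\Delta,\sqrt{B_0K\ln K/b}\big\}\le1/8.$$
Here $B=b\Delta'^2\ge B_0K\ln K$, so $K\ln B/B\le C$. Therefore $R_T\ge cTK\ln B/(b\Delta')$. If $\Delta'=\Delta$, this is at least $cT$ times the second entry of $\psi(\Delta)$. Otherwise, it is at least $cT$ times the first. For $\mathcal V(V)$, take $\Delta'=\sqrt{B_0K\ln K/b}$.

*The cost of outdated rewards.* For $\mathcal V(V)$, set $\Upsilon=\lfloor V\rfloor\ge V/2$. We may assume $\Upsilon\ge1$. If $\tau\le T/C_1$, Theorem 8.2 gives the claim.

It remains to consider $\tau>T/C_1$, for which we show that one breakpoint forces linear regret. Take Bernoulli means $(1,\frac14,\dots,\frac14)$ for the first $\lfloor T/2\rfloor$ rounds and $(0,\frac14,\dots,\frac14)$ afterwards. In this regime $T/b\le2C_1$ and $\gamma^T\ge4^{-C_1}$. Enlarging $C_3$ makes $K\ln T/T$ as small as needed.

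By Corollary 5.2, the first phase has at most $CK\ln T$ suboptimal pulls in expectation. So with probability at least $1/2$, arm 1 is pulled at least $T/4$ times in that phase. On this event, $S_{1,t}\ge\varphi T$ throughout the second phase, where $\varphi=4^{-C_1-1}$.

During the first $U=\lfloor\varphi T/3\rfloor$ rounds of the second phase, $F_{1,t}\le U$, and hence $m_{1,t}\ge3/4$. Lemma A.2(a) and (2) give $\mathbb P(\theta_{1,t}\le\frac12\mid\mathcal F_{t-1})\le e^{-\varphi T/8}$. By Theorem 5.1(2), the other arms are played with a sample above $1/2$ at most $CK\ln T$ times in expectation. The expected number of pulls of arm 1 in these $U$ rounds is thus at least
$$U/2-Ue^{-\varphi T/8}-CK\ln T\ge cT.$$
Each of them costs $1/4$. ∎

### Proof of Corollary 8.4

In both formulas of Theorem 8.3, the first summand is non-increasing in $\tau$ and the second is increasing. If the two have the same order at some $\tau^*\ge2$, the infimum of their sum has that order too.

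*Variation budget.* Let $A=K\ln K$. If $T\le100AV$, both sides are of order $T$, because for every $\tau\ge2$,
$$T\sqrt{A/\tau}+V\tau\ln\tau\ge c(AV)^{1/3}T^{2/3}\ge cT.$$
Otherwise, put $Q=T\sqrt A/V$ and $\tau^*=(Q/\ln Q)^{2/3}\in[2,T]$. At $\tau^*$, both summands are of order $VQ^{2/3}(\ln Q)^{1/3}$. Since $\ln Q\asymp\ln(eT/V)$, the claim follows.

*Abrupt changes.* Take $\tau^*=\sqrt{KT/(\Upsilon\Delta)}$. The hypothesis gives $(K/\Delta)^4\le\tau^*\le(T/\Upsilon)^{4/7}$, and hence $\tau^*\Delta^2\ge K^2\sqrt{\tau^*}$. It follows that $\psi(\Delta)\asymp K\ln\tau^*/(\tau^*\Delta)$ at $\tau^*$, and that $\ln\tau^*\asymp\ln(T/\Upsilon)$. Both summands are therefore of order $\sqrt{K\Upsilon T/\Delta}\,\ln(T/\Upsilon)$, which is at most $CT$. ∎
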